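# The Cross Gramian Governs the Number of Shifted Linear Solves in Certified Model Order Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hankel singular values of a stable system indicate how small an accurate reduced-order model can be. They do not indicate how many shifted linear solves are needed to find such a model and guarantee its accuracy. This paper determines that number for each individual system, up to polylogarithmic factors. The state matrix is accessed only through shifted solves and products with it and its transpose. A method must guarantee an $\mathcal H_\infty$ error $\varepsilon$ for all state matrices that satisfy given stability bounds, and the actual matrix is assumed to satisfy these bounds with a factor of two to spare. For fixed input and output dimensions, the number of solves required is the smallest rank at which the Sylvester equations of the cross Gramian can be solved with residual $\delta\varepsilon$, where $\delta$ is the given decay rate. The equivalence holds up to a polylogarithmic factor in the count, and up to a factor in $\varepsilon$ that is independent of the order and stiffness of the system.

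We also give a self-generating shift strategy that is optimal in the same sense, on every such system, among all methods that never err. Two examples show that neither the Hankel singular values nor the Lyapunov Gramians determine the cost. In the second, combining solves with the state matrix and its transpose is exponentially cheaper than using either alone.

## 1. Problem Setting

Consider the transfer function
$$G(s)=C(sI-A)^{-1}B,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\quad C\in\mathbb R^{p\times n}.$$
An invertible mass matrix can be absorbed into $A$ and $B$. For $K\ge1$ and $\delta>0$, let $\mathcal S(K,\delta)$ be the set of real $n\times n$ matrices $A$ for which some symmetric $H$ satisfies
$$I\preceq H\preceq K^2I,\qquad A^\top H+HA\preceq-2\delta H. \tag{1}$$

**Assumption 1.1.**

1. A method is given $B$, $C$, $K$, $\delta$ and a tolerance $\varepsilon>0$. It must return a reduced-order model (ROM) $\hat G$ with $\|G-\hat G\|_{\mathcal H_\infty}\le\varepsilon$ whenever $A\in\mathcal S(K,\delta)$.
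2. The actual matrix lies in the smaller set $\mathcal S(K/2,2\delta)$.

Item 2 is needed only for the lower bounds. Every Hurwitz matrix satisfies it for some $K$ and $\delta$. For a strictly dissipative matrix one can take $K=2$.

A method learns about $A$ through *queries*. A query is a product with $A$ or $A^\top$, or the solution of one linear system $(A+\alpha I)v=f$ or $(A^\top+\alpha I)w=f$. The complex shifts and vectors may be chosen adaptively. All other work is free, and arithmetic is exact. An *iteration* consists of one block solve with $A+\alpha I$ ($m$ columns) and one with $A^\top+\alpha I$ ($p$ columns).

After $t$ queries, $A$ is known on a real subspace $\mathcal V$ and $A^\top$ is known on a real subspace $\mathcal W$. These subspaces are spanned by real and imaginary parts of the vectors involved, so $\dim\mathcal V+\dim\mathcal W\le2t$. Call $A'\in\mathcal S(K,\delta)$ *consistent* with $(\mathcal V,\mathcal W)$ if
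$$(A'-A)\mathcal V=0,\qquad (A'-A)^\top\mathcal W=0.$$
Call $(\mathcal V,\mathcal W)$ an *$\varepsilon$-certificate* if the transfer functions of any two consistent matrices differ by at most $2\varepsilon$ in the $\mathcal H_\infty$ norm. Define
$$N(\varepsilon)=\min\{\dim\mathcal V+\dim\mathcal W:\ (\mathcal V,\mathcal W)\text{ is an }\varepsilon\text{-certificate}\}.$$
Consistent matrices admit the same answers to the queries, and hence the same ROM. A method that never errs therefore needs at least $N(\varepsilon)/2$ queries on the given system, even if it is handed the best possible shifts.

The Gramians $P$ and $Q$ solve $AP+PA^\top+BB^\top=0$ and $A^\top Q+QA+C^\top C=0$. For a real $m\times p$ matrix $\Theta$, the *cross Gramian* solves
$$AX+XA+B\Theta C=0. \tag{2}$$
The usual cross Gramian of a square system has $\Theta=I$. Let $b_k$ be the columns of $B$ and $c_l$ the rows of $C$. Define the numerical rank
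$$r(\eta)=\max_{k,l}\ \min\{\operatorname{rank}\tilde X:\ \tilde X\text{ real},\ \|A\tilde X+\tilde XA+b_kc_l\|\le\eta\}.$$
All logarithmic factors are expressed through
$$\kappa=\frac{\|A\|}{\delta},\qquad \ell=\log_2\!\Big(2K\kappa\Big(1+\frac{\|B\|\|C\|}{\delta\varepsilon}\Big)\Big).$$

The motivation comes from Zulfiqar, Huang, Song and Gao [1]. They show that two shifted solves per iteration supply $P$, $Q$, $X$ and the Riccati solutions behind several forms of balanced truncation (BT). Once everything is drawn from the same solves, the main question is how many solves a given system requires. The authors of [1] note that the Lyapunov residuals can be poor guides to ROM accuracy, and they propose shifts aimed at the dominant poles of $G$. This suggests that the cost might be tied to the Hankel singular values.

We show that the cost is tied to the Sylvester equation (2). For a single-input single-output (SISO) system, the moduli of the *eigenvalues* of $X$ are the Hankel singular values, which bound the order of the ROM from below. It is the *singular values* of $X$ that bound the number of solves from below. Theorem 3.6 shows that $N(\varepsilon)$ and $r(\delta\varepsilon)$ are equivalent, and that one algorithm attains this cost, in the sense stated in the abstract.

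## 2. Literature Review

This section reviews the closest earlier work and records three standard facts. The notation is listed in Table 1.

*Table 1: Mathematical notation*

| Notation | Meaning |
|---|---|
| $j$ | $\sqrt{-1}$ |
| $\Vert Z\Vert$, $\sigma_i(Z)$ | Spectral norm and $i$-th largest singular value |
| $T(\omega)$ | $j\omega I-A$ |
| $\mathcal V_{\mathbb C}$ | Complex span of a real subspace $\mathcal V$ |
| $\bar f$ | Rational function with the conjugated coefficients of $f$ |
| $O(\cdot)$ | Bound with an absolute constant |

### 2.1. Shift Selection and Error Bounds

Self-generating shifts for the alternating direction implicit (ADI) method were introduced in [2] and developed in [1], without bounds on the number of iterations. Section 3.9.3 of [1] recommends equal shifts on the two sides of a Sylvester equation, and both strategies analyzed below follow that advice.

Error bounds given by a product of primal and dual residual norms are well established [3, 4]. They underlie the greedy choice of interpolation points in [4]; see also [5]. Proposition 3.1 is a version of these bounds and is not claimed as new. Bisection of the frequency axis with local moment expansions goes back to complex frequency hopping [6]. Reduced basis theory compares greedy methods with the Kolmogorov widths of the state [7], and has been applied to transfer functions in [8]. The volume argument in Appendix F is adapted from [7].

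### 2.2. The Cross Gramian

The cross Gramian was introduced in [9]. Benner and Himpe [10] project onto its joined left and right dominant singular subspaces, and derive an approximate $\mathcal H_2$ error indicator. Theorem 3.3 gives a rigorous $\mathcal H_\infty$ bound for this projection in the dissipative SISO case.

### 2.3. Lower Bounds

The Hankel singular values give the classical lower bound on ROM error at a fixed order [11]. Arguing through indistinguishable inputs is standard in information-based complexity [12]. Recent query lower bounds for linear systems [14] and transpose-free algorithms [15] concern the worst case over a class. Our aim is instance optimality in the sense of [13], where an algorithm is compared with every correct algorithm on every input. We know of no earlier result of this kind for model order reduction.

### 2.4. Standard Facts

**(F1) Energy coordinates.** Let $A\in\mathcal S(K,\delta)$. In the coordinates $H^{1/2}x$, the matrix satisfies $A+A^\top\preceq-2\delta I$. The subspaces become $H^{1/2}\mathcal V$ and $H^{-1/2}\mathcal W$. Norms of primal quantities, such as $B$, change by a factor in $[1,K]$. Norms of dual quantities, such as $C$, change by a factor in $[1/K,1]$. In the original coordinates, $\|e^{At}\|\le Ke^{-\delta t}$, and $\|(sI-A)^{-1}\|\le K/(\operatorname{Re}s+\delta)$ for $\operatorname{Re}s\ge0$.

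**(F2) Von Neumann's inequality** [16]. Let $F$ be a proper rational matrix function without poles in the closed left half-plane. Then the block matrix $F(A)$ satisfies $\|F(A)\|\le K\sup_\omega\|F(j\omega)\|$.

**(F3) Nehari's problem** [11]. Let $F$ be a real rational matrix function that is bounded on the imaginary axis. State-space formulas give a stable real rational $\hat F$, of McMillan degree at most that of $F$, which minimizes $\sup_\omega\|F(j\omega)-\hat F(j\omega)\|$ over $\mathcal H_\infty$.

## 3. Main Work

We first show that a small product of residuals, which is known to suffice for a certificate, is also necessary. We then relate this product to the cross Gramian. Next we construct a shift strategy that makes the product small at nearly the least possible cost, and combine these results into the main theorem. Finally, we analyze the usual greedy strategy. Throughout, $A\in\mathcal S(K,\delta)$.

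### 3.1. Certificates and Residual Products

For real subspaces $\mathcal V$ and $\mathcal W$, define
$$\rho^B_{\mathcal V}(\omega)=\min_Y\|B-T(\omega)Y\|,\qquad \rho^C_{\mathcal W}(\omega)=\min_Z\|C-Z^\top T(\omega)\|,$$
where the columns of $Y$ lie in $\mathcal V_{\mathbb C}$ and those of $Z$ lie in $\mathcal W_{\mathbb C}$. The minima are attained by orthogonal projection. Both functions are even in $\omega$, because the data are real. Put
$$\rho(\mathcal V,\mathcal W)=\sup_{\omega\in\mathbb R}\rho^B_{\mathcal V}(\omega)\rho^C_{\mathcal W}(\omega),\qquad \nu(\eta)=\min\{\dim\mathcal V+\dim\mathcal W:\rho(\mathcal V,\mathcal W)\le\eta\}.$$

**Proposition 3.1.** *The following statements hold.*

1. *If $\rho(\mathcal V,\mathcal W)\le\delta\varepsilon/K$, then $(\mathcal V,\mathcal W)$ is an $\varepsilon$-certificate.*
2. *If $A+A^\top\preceq-2\delta I$, then the Galerkin projection $\hat G$ onto $\mathcal V+\mathcal W$ is stable and satisfies $\|G-\hat G\|_{\mathcal H_\infty}\le2\rho(\mathcal V,\mathcal W)/\delta$.*

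*Proof.* The proof is given in Appendix A.

The converse of statement 1 holds with no loss in $\kappa$.

**Theorem 3.2.** *Let $A\in\mathcal S(K/2,2\delta)$. If $(\mathcal V,\mathcal W)$ is an $\varepsilon$-certificate and $2(\dim\mathcal V+\dim\mathcal W)+m+p+4\le n$, then*
$$\rho(\mathcal V,\mathcal W)\le10^4K\delta\varepsilon .$$
*For every $n$, it follows that $\nu(10^4K\delta\varepsilon)\le3\,(N(\varepsilon)+m+p)$.*

*Proof.* The proof is given in Appendix B.

The proof hides two coupled resonances in a part of the state space that the queries have not touched. The primal residual excites one of them, and the dual residual observes the other.

### 3.2. The Role of the Cross Gramian

**Theorem 3.3.** *The following statements hold.*

1. *Let $A\in\mathcal S(K/2,2\delta)$, and let $X$ solve (2) with $\|\Theta\|\le1$. Then*
$$N(\varepsilon)\ge\min\Big\{\#\{i:\sigma_i(X)>625K^3\varepsilon\},\ \frac{n-m-p-3}{2}\Big\}.$$
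2. *For every $\eta>0$, $\ \nu(\sqrt{mp}\,\eta)\le2mp\,r(\eta)$.*
3. *Let $m=p=1$ and $A+A^\top\preceq-2\delta I$. For any real $\tilde X$, the Galerkin projection $\hat G$ onto $\operatorname{Ran}\tilde X+\operatorname{Ran}\tilde X^\top$ satisfies*
$$\|G-\hat G\|_{\mathcal H_\infty}\le\frac2\delta\,\|A\tilde X+\tilde XA+BC\|.$$
*If $\tilde X$ is the rank-$k$ truncated singular value decomposition of the cross Gramian, the right-hand side is at most $4\kappa\,\sigma_{k+1}(X)$.*

*Proof.* The proof is given in Appendix C.

Statement 3 shows that, for dissipative SISO systems, the Sylvester residual computed in [1] is a rigorous stopping criterion for this ROM.

### 3.3. Proposed Self-generating Shift Strategy

The strategy covers the frequency axis by intervals. On each interval it applies the same rational filter to $B$ and $C$. If the product of the two filtered norms is too large, it bisects the interval.

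---

**Algorithm 1: Two-sided bisection**

**Input:** $B$, $C$, $K$, $\delta$, query access to $A$, and a threshold $\eta>0$.

**Output:** A set $\mathcal F$ of rational filters, and the vectors computed by the solves.

1. Set $M=1+K^2\|B\|\|C\|/\eta$ and $\Omega=\delta+K\sqrt{\|AB\|\|CA\|/\eta}$. Let $L$ be the least positive integer with $2^L\ge48\sqrt L\,M\Omega/\delta$.
2. Put $g_\infty(z)=z/(z-\Omega)$ into $\mathcal F$. Compute $(A-\Omega I)^{-1}B$ and $(A^\top-\Omega I)^{-1}C^\top$. Start a list with the interval $[-\Omega,\Omega]$.
3. While the list is nonempty, remove an interval $\mathcal I$ from it and do the following.
   - With $\omega_{\mathcal I}$ its midpoint, set $h=\sqrt L\,|\mathcal I|$, $u(z)=h/(h+j\omega_{\mathcal I}-z)$ and $g=u^L$.
   - Compute $u(A)^iB$ and $Cu(A)^i$ for $i=1,\dots,L$. This takes $L$ iterations with the shift $\alpha=-h-j\omega_{\mathcal I}$.
   - If $\|g(A)B\|\,\|Cg(A)\|\le\eta$, accept $\mathcal I$ and put $g$ into $\mathcal F$. Otherwise reject $\mathcal I$ and add its two halves to the list.

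---

The next proposition is the key to the analysis. It says that no subspace of small dimension, however it was obtained, can beat these filters at many separated frequencies.

**Proposition 3.4.** *Let $A+A^\top\preceq-2\delta I$, $h>0$, $0<\tau\le\|B\|$, and let $L$ be an integer with $2^L\ge16(1+h/\delta)\|B\|/\tau$. Let $\omega_1<\dots<\omega_k$ have gaps of at least $4h$, and put $u_a(z)=h/(h+j\omega_a-z)$. Suppose that a real subspace $\mathcal V$ satisfies*
$$\|u_a(A)^LB\|\ge\max\{\tau,\ 2\rho^B_{\mathcal V}(\omega_a)\},\qquad a=1,\dots,k.$$
*Then $k\le64\,\dim\mathcal V\,\big(1+\log_2(\|B\|/\tau)\big)$.*

*Proof.* The proof is given in Appendix D.

**Theorem 3.5.** *Algorithm 1 terminates, and the following statements hold.*

1. *It rejects at most $320L^{5/2}\,\nu(\eta/(4K^2))$ intervals.*
2. *The real spans $\mathcal V$ and $\mathcal W$ of its primal and dual solves satisfy $\rho(\mathcal V,\mathcal W)\le2\eta$.*
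3. *A stable real ROM with $\|G-\hat G\|_{\mathcal H_\infty}\le8K\eta/\delta$ and order at most $4\min(m,p)L^2|\mathcal F|$ can be computed from inner products of the available vectors. No further queries are needed.*
4. *$r(4K^2\eta)\le4L^2|\mathcal F|$.*

*Proof.* The proof is given in Appendix E.

### 3.4. Instance Optimality

**Theorem 3.6 (Main result).** *Let Assumption 1.1 hold.*

1. *Algorithm 1 with $\eta=\delta\varepsilon/(8K)$ yields a stable ROM with error at most $\varepsilon$ for every matrix in $\mathcal S(K,\delta)$. On the actual system it uses two block products and*
$$O\Big(\ell^{7/2}\Big(N\big(\tfrac{\varepsilon}{10^6K^4}\big)+m+p\Big)\Big)$$
*iterations.*
2. *The cost of certification and the numerical rank of the cross Gramian satisfy*
$$N(\varepsilon)\le2mp\;r\Big(\frac{\delta\varepsilon}{K\sqrt{mp}}\Big),\qquad r\big(2\cdot10^5K^5\,\delta\varepsilon\big)=O\Big(\ell^{9/2}\big(N(\varepsilon)+m+p\big)\Big).$$

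*Proof.* Since $\Omega/\delta\le1+\kappa\sqrt M$, we have $L=O(\ell)$ for both values of $\eta$ used below. If $k$ intervals are rejected, then $1+2k$ are tested and $|\mathcal F|=k+2$.

For statement 1, Theorem 3.5 gives the error bound and $O\big(L^{7/2}(1+\nu(\delta\varepsilon/(32K^3)))\big)$ iterations. Apply Theorem 3.2 with the tolerance $\varepsilon/(10^6K^4)$.

The first bound in statement 2 follows from Proposition 3.1(1) and Theorem 3.3(2). For the second, take $\eta=4\cdot10^4K^3\delta\varepsilon$ in statements 1 and 4 of Theorem 3.5, and apply Theorem 3.2. ∎

**Remark 1.** The Hankel singular values of $\hat G$ are within $\varepsilon$ of those of $G$. BT, and any variant from [1] whose hypotheses $\hat G$ meets, can then be applied to $\hat G$ without further large solves. If $A+A^\top\preceq-2\delta I$, the Galerkin ROM of Proposition 3.1 may be used instead. That ROM is passive when $C=B^\top$.

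**Remark 2.** The lower bounds concern methods that must be correct on all of $\mathcal S(K,\delta)$. They do not cover randomized methods that may occasionally err, or methods that exploit further information about $A$, such as symmetry or a sparsity pattern. The constants and the powers of $\ell$ have not been optimized.

### 3.5. The Greedy Strategy

The primal-dual greedy rule, in the spirit of [4], is simpler than Algorithm 1. It starts from $\mathcal V=\mathcal W=\{0\}$. While some $\omega$ satisfies $\rho^B_{\mathcal V}(\omega)\rho^C_{\mathcal W}(\omega)>\eta_0$, it performs one iteration at such a frequency. It then adds the real and imaginary parts of $T(\omega)^{-1}B$ to $\mathcal V$, and those of $T(\omega)^{-\top}C^\top$ to $\mathcal W$.

**Theorem 3.7.** *Let $0<\eta_0<\|B\|\|C\|$ and $\eta=\eta_0/(36K^2\kappa^2)$. The greedy rule stops after at most $2\,\nu(\eta)\log_2(\|B\|\|C\|/\eta)$ iterations.*

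*Proof.* The proof is given in Appendix F.

By Theorem 3.2, the greedy rule is also near-optimal on each system satisfying Assumption 1.1. Its overhead is a single logarithm, but its guarantee loses a factor $\kappa^2$ in the tolerance. Algorithm 1 avoids that loss.

## 4. Illustrative Examples

Both examples are analytic; no numerical experiments are reported. We take $K=2$ and $\varepsilon\le10^{-6}$. For integers $k\ge2$ and $t\ge0$, define
$$A_t=\operatorname{blkdiag}_{i=1}^k\begin{bmatrix}-2\delta&-\omega_i\\ \omega_i&-2\delta\end{bmatrix},\qquad \omega_i=2\pi\delta\,(t+i-\tfrac12),\qquad b=\sqrt\delta\,(1,0,\dots,1,0)^\top .$$
The functions $\cos\omega_is$ and $\sin\omega_is$ are orthogonal on $0\le s\le1/\delta$, with squared norm $1/(2\delta)$. Restricting the Gramian integral to this interval shows that the controllability Gramian $P_t$ of $(A_t,b)$ satisfies
$$P_t\succeq\tfrac12e^{-4}I\succeq\tfrac1{110}I .$$
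Let $\Sigma=\operatorname{diag}(1,-1,\dots,1,-1)$. Then $A_t^\top=\Sigma A_t\Sigma$ and $\Sigma b=b$. Hence $(A_t,b,b^\top)$ has cross Gramian $P_t\Sigma$ and observability Gramian $\Sigma P_t\Sigma$.

In both examples $B=(b^\top,0)^\top$, $C=(0,b^\top)$ and $n=4k$. The stiffness $\kappa$ is of order $k$.

### 4.1. Vanishing Hankel Singular Values and High Cost

Let $A=\operatorname{blkdiag}(A_0,A_0)$. Then $G=0$, so every Hankel singular value vanishes. The cross Gramian has the off-diagonal block $P_0\Sigma$, and hence $2k$ singular values of at least $1/110$. Theorem 3.3(1) gives $N(\varepsilon)\ge2k-2$. Every method that never errs needs at least $k-1$ queries.

The lower bound survives small perturbations within $\mathcal S(1,2\delta)$. It therefore also holds for minimal systems with arbitrarily small Hankel singular values.

### 4.2. Gramians of High Rank and Low Cost

Let $A=\operatorname{blkdiag}(A_0,A_{3k})$. Both $P$ and $Q$ have $2k$ eigenvalues of at least $1/110$. However, $\|A_0\|\|A_{3k}^{-1}\|\le1/2$. Take $\tilde X$ with the single off-diagonal block
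$$-\sum_{i=0}^{d-1}(-A_0)^i\,bb^\top A_{3k}^{-i-1}.$$
Its Sylvester residual has the single block $(-A_0)^dbb^\top A_{3k}^{-d}$, of norm at most $2^{-d}k\delta$. By Theorems 3.3(2) and 3.7, the greedy rule certifies the error $\varepsilon$ in $O(\log^2(k/\varepsilon))$ iterations.

Now suppose that a method never queries $A^\top$, so that $\mathcal W=\{0\}$ and $\rho^C_{\mathcal W}=\sqrt{k\delta}$. If $\dim\mathcal V\le2k-3$, Theorem 3.2 gives $\rho^B_{\mathcal V}\le2\cdot10^4\varepsilon\sqrt{\delta/k}$. For a unit vector $x\perp\mathcal V$, Plancherel's identity then gives, as in Appendix C,
$$x^\top Px\le\frac{\sup_\omega\rho^B_{\mathcal V}(\omega)^2}{4\delta}\le10^{-4}.$$
This contradicts the eigenvalue count for $P$. Such a method therefore needs at least $k-1$ queries, and by duality so does a method that queries only $A^\top$. Here the second solve in each iteration of [1] reduces the cost exponentially.

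## 5. Conclusion

Under Assumption 1.1, the number of shifted solves needed for a certified ROM is governed, system by system, by the numerical rank of the cross Gramian. The characterization is tight up to a polylogarithmic factor in the count and a factor in the tolerance that depends only on $K$, $m$ and $p$. A bisection strategy with equal primal and dual shifts attains it. Among the matrix equations that share their solves in [1], the Sylvester equation is thus the one that measures the cost of certified model reduction. Whether the dominant-pole strategy of [1] has a comparable guarantee remains open.

## Appendix A

Write $T=T(\omega)$. For any $Y$ and $Z$,
$$G(j\omega)=CY+Z^\top B-Z^\top TY+(C-Z^\top T)\,T^{-1}(B-TY). \tag{3}$$
Take the minimizers from Section 3.1. For a consistent $A'$, the products $TY$ and $Z^\top T$ are unchanged, so only $T^{-1}$ changes in (3). By (F1), the last term has norm at most $K\rho(\mathcal V,\mathcal W)/\delta$ for each consistent matrix. This proves statement 1.

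For statement 2, let $U$ be a real orthonormal basis of $\mathcal V+\mathcal W$. The matrix $U^\top AU$ satisfies the same dissipation inequality as $A$. Apply (3) to the ROM with $U^\top Y$ and $U^\top Z$. The first three terms are the same as for $G$, and the residuals become $U^\top(B-TY)$ and $(C-Z^\top T)U$. In both identities the last term has norm at most $\rho(\mathcal V,\mathcal W)/\delta$. ∎

## Appendix B

Pass to the energy coordinates of $A\in\mathcal S(K/2,2\delta)$ and put $\gamma=2\delta$, so that $A+A^\top\preceq-2\gamma I$. Fix $\omega$, and write $\rho^B,\rho^C$ for the two residual norms in these coordinates. We may assume that both are positive. By (F1), it suffices to prove $\rho^B\rho^C\le19200\,\delta\varepsilon$.

**1. Four unexplored states.** Choose a subspace $\mathcal U$ of codimension four containing $\mathcal V$, $A\mathcal V$, $\mathcal W$, $A^\top\mathcal W$, $\operatorname{Ran}B$ and $\operatorname{Ran}C^\top$. Let $A_{\mathcal U}$ be the orthogonal compression of $A$ to $\mathcal U$, and put $T=j\omega I-A_{\mathcal U}$. The compression agrees with $A$ on $\mathcal V$, and its transpose agrees with $A^\top$ on $\mathcal W$. Hence there are unit vectors $y,z\in\mathcal U_{\mathbb C}$ with
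$$y^*T\mathcal V=0,\quad\|y^*B\|=\rho^B,\qquad \mathcal W^\top Tz=0,\quad\|Cz\|=\rho^C .$$
Write states as $(x,\xi,\zeta)\in\mathcal U\oplus\mathbb R^2\oplus\mathbb R^2$.

**2. Construction.** Let
$$J=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},\qquad e=\frac1{\sqrt2}\begin{bmatrix}1\\-j\end{bmatrix},\qquad F_1=ey^*+\bar ey^\top,\qquad F_2=ze^*+\bar ze^\top .$$
Then $Je=j\omega e$, $e^*J=j\omega e^*$ and $e^*\bar e=0$. The matrices $F_1,F_2$ are real, have norm at most $\sqrt2$, and satisfy $e^*F_1=y^*$ and $F_2e=z$. The choice of $y$ and $z$ gives
$$(JF_1-F_1A_{\mathcal U})\mathcal V=0,\qquad \mathcal W^\top(F_2J-A_{\mathcal U}F_2)=0. \tag{4}$$

Put $\theta=1/20$ and $S(x,\xi,\zeta)=(x+\theta F_2\zeta,\ \xi-\theta F_1x,\ \zeta)$. Let $\Pi$ be the orthogonal projector onto the last four states. Define
$$A'=S^{-1}\operatorname{blkdiag}(A_{\mathcal U},J,J)\,S-\gamma\Pi,\qquad A''=A'+\tfrac\gamma4\,f_2f_1^\top .$$
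Here $f_1$ and $f_2$ are real coordinate vectors of the $\xi$-plane and the $\zeta$-plane, chosen in step 4. With $\hat x=A_{\mathcal U}x+\theta(A_{\mathcal U}F_2-F_2J)\zeta$, direct multiplication gives
$$A'(x,\xi,\zeta)=\big(\hat x,\ \ J(\xi-\theta F_1x)+\theta F_1\hat x-\gamma\xi,\ \ (J-\gamma I)\zeta\big). \tag{5}$$
By (4) and (5), both $A'$ and $A''$ agree with $A$ on $\mathcal V$, and their transposes agree with $A^\top$ on $\mathcal W$.

**3. Stability.** Since $\|S-I\|\le0.071$, we have $\|S\|\|S^{-1}\|\le1.16$ and $\|S\Pi S^{-1}-\Pi\|\le0.16$. Thus $SA'S^{-1}$ and $SA''S^{-1}$ differ from $\operatorname{blkdiag}(A_{\mathcal U},J-\gamma I,J-\gamma I)$ by at most $0.16\gamma$ and $0.45\gamma$, respectively. Both matrices therefore lie in $\mathcal S(2,\delta)$, and in $\mathcal S(K,\delta)$ in the original coordinates. So both are consistent. Moreover, $R=(j\omega I-A')^{-1}$ satisfies $\|R\|\le1.16/(0.84\gamma)\le2/\gamma$.

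**4. The transfer functions differ.** Solve $(j\omega I-A')(x,\xi,\zeta)=(Bd,0,0)$ for an input direction $d$. By (5), $\zeta=0$ and $\hat x=j\omega x-Bd$. Multiplying the $\xi$-equation by $e^*$ gives $e^*\xi=-\theta y^*Bd/\gamma$. Hence one choice of $f_1$ satisfies
$$\|f_1^\top RB\|\ge\frac{\theta\rho^B}{\sqrt2\,\gamma}.$$
Next solve with the right-hand side $(0,0,e)$. Then $\zeta=e/\gamma$ and $Tx=-\theta Tz/\gamma$, so $x=-\theta z/\gamma$. Hence one choice of $f_2$ satisfies
$$\|CRf_2\|\ge\frac{\theta\rho^C}{\sqrt2\,\gamma}.$$
The Sherman–Morrison formula gives
$$G''(j\omega)-G'(j\omega)=\frac{(\gamma/4)\,CRf_2\,f_1^\top RB}{1-(\gamma/4)f_1^\top Rf_2}.$$
The denominator has modulus at most $3/2$. Therefore
$$2\varepsilon\ge\frac{\theta^2\rho^B\rho^C}{12\gamma}=\frac{\rho^B\rho^C}{9600\,\delta},$$
as required.

For the last assertion, take a certificate of total dimension $N(\varepsilon)$. If the dimension condition holds, then $\nu(10^4K\delta\varepsilon)\le N(\varepsilon)$. Otherwise $\nu\le n\le2N(\varepsilon)+m+p+3$, because $\mathcal V=\mathbb R^n$ has zero residual. ∎

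## Appendix C

**1.** By Plancherel's identity,
$$X=\int_0^\infty e^{At}B\Theta Ce^{At}\,dt=\frac1{2\pi}\int_{\mathbb R}T(\omega)^{-1}B\Theta C\,T(-\omega)^{-1}d\omega .$$
Let $x\perp\mathcal V$ and $x'\perp\mathcal W$ be real unit vectors. If the columns of $Y$ lie in $\mathcal V_{\mathbb C}$, then $x^\top T^{-1}B=x^\top T^{-1}(B-TY)$. Hence
$$\|x^\top T(\omega)^{-1}B\|\le\|x^\top T(\omega)^{-1}\|\,\rho^B_{\mathcal V}(\omega).$$
Dually, $\|CT(-\omega)^{-1}x'\|\le\rho^C_{\mathcal W}(\omega)\|T(-\omega)^{-1}x'\|$. The Cauchy–Schwarz inequality, Plancherel's identity and the bound $\|e^{At}\|\le(K/2)e^{-2\delta t}$ give
$$|x^\top Xx'|\le\frac{K^2}{16\delta}\,\rho(\mathcal V,\mathcal W).$$
The compression of $X$ to $\mathcal V^\perp$ and $\mathcal W^\perp$ differs from $X$ by a matrix of rank at most $\dim\mathcal V+\dim\mathcal W$. If $2N(\varepsilon)+m+p+4\le n$, Theorem 3.2 therefore gives $\sigma_{N(\varepsilon)+1}(X)\le625K^3\varepsilon$. Otherwise $N(\varepsilon)\ge(n-m-p-3)/2$.

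**2.** Choose $\tilde X_{kl}$ as in the definition of $r(\eta)$. Let $\mathcal V=\sum\operatorname{Ran}\tilde X_{kl}$ and $\mathcal W=\sum\operatorname{Ran}\tilde X_{kl}^\top$. For every $\omega$,
$$A\tilde X_{kl}+\tilde X_{kl}A+b_kc_l=b_kc_l-T(\omega)\tilde X_{kl}-\tilde X_{kl}T(-\omega).$$
Let $\Pi_1$ be the orthogonal projector onto $(T(\omega)\mathcal V_{\mathbb C})^\perp$. Let $\Pi_2$ be the orthogonal projector onto $\{z:\mathcal W^\top T(-\omega)z=0\}$. Multiplying on the left by $\Pi_1$ and on the right by $\Pi_2$ removes the last two terms. Thus $\|\Pi_1b_k\|\|c_l\Pi_2\|\le\eta$ for all $k$ and $l$, and
$$\rho^B_{\mathcal V}(\omega)\rho^C_{\mathcal W}(\omega)=\|\Pi_1B\|\,\|C\Pi_2\|\le\sqrt{mp}\,\eta .$$

**3.** Combine the preceding argument with Proposition 3.1(2). For the truncated decomposition, the residual $A(\tilde X-X)+(\tilde X-X)A$ has norm at most $2\|A\|\sigma_{k+1}(X)$. ∎

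## Appendix D

We build a matrix of rank at most $\dim\mathcal V$ that has a large trace and a small Frobenius norm. The final step is the standard trace argument for rank; see [17].

Write $T_a=T(\omega_a)$ and $U_a=u_a(A)=h(hI+T_a)^{-1}$. Dissipativity gives $\|U_a\|\le1$, $\|I-U_a\|\le1$ and $\|T_a^{-1}\|\le1/\delta$.

**1. Choice of a power.** Let $l_a\in\{0,\dots,L\}$ maximize $2^l\|U_a^lB\|$, and put $\mu_a=\|U_a^{l_a}B\|$. Maximality gives
$$\|U_a^{l_a-i}B\|\le2^i\mu_a\quad(0\le i\le l_a),\qquad \max\{\tau,2\rho^B_{\mathcal V}(\omega_a)\}\le\mu_a\le\|B\|. \tag{6}$$
It also gives $2^{l_a}\|B\|\ge2^L\tau$, and so
$$2^{l_a}\ge16(1+h/\delta). \tag{7}$$
Split the indices into at most $1+\log_2(\|B\|/\tau)$ groups, within each of which the $\mu_a$ differ by a factor of at most two. Fix one group, and relabel its indices $1,\dots,k'$ in increasing order. It suffices to prove $k'\le64\dim\mathcal V$.

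**2. The matrix.** Choose unit vectors $y_a,d_a$ with $y_a^*U_a^{l_a}Bd_a=\mu_a$. Choose $v_a\in\mathcal V_{\mathbb C}$ such that $e_a=Bd_a-T_av_a$ satisfies $\|e_a\|\le\mu_a/2$. Define
$$\Gamma_{ab}=\frac{y_a^*U_a^{l_a}T_av_b}{\mu_a}.$$
Then $\operatorname{rank}\Gamma\le\dim\mathcal V$ and $|\Gamma_{aa}-1|\le1/2$.

**3. Off-diagonal entries.** Let $a\ne b$, and put $l=l_a$ and $w=u_a(j\omega_b)$. Then
$$|w|\le\frac h{|\omega_a-\omega_b|}\le\frac1{4|a-b|}.$$
With $u=u_a(z)$, we have $(j\omega_a-z)/(j\omega_b-z)=w(1-u)/(w-u)$. Multiplying by $u^l-w^l$ and substituting $A$ gives
$$U_a^lT_aT_b^{-1}=-w(I-U_a)\sum_{i=0}^{l-1}w^iU_a^{l-1-i}+w^l\,T_aT_b^{-1}.$$
Apply this identity to $T_bv_b=Bd_b-e_b$, and note that $\|e_b\|\le\mu_a$. By (6), $\|U_a^{l-1-i}T_bv_b\|\le3\cdot2^i\mu_a$. Since $|w|\le1/4$, the sum contributes at most $6|w|\mu_a$.

For the last term, $T_aT_b^{-1}=I+j(\omega_a-\omega_b)T_b^{-1}$, so $|w|\,\|T_aT_b^{-1}\|\le1+h/\delta$. Also $\|T_bv_b\|\le2^{l+1}\mu_a$ by (6). By (7), this term contributes at most
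$$|w|\,4^{2-l}\,(1+h/\delta)\,2^{l+1}\mu_a\le2|w|\mu_a .$$
Hence $|\Gamma_{ab}|\le8|w|\le2/|a-b|$.

**4. The rank.** We have $|\operatorname{tr}\Gamma|\ge k'/2$ and $\|\Gamma\|_F^2\le k'(9/4+8\pi^2/6)\le16k'$. The inequality $|\operatorname{tr}\Gamma|^2\le\operatorname{rank}\Gamma\cdot\|\Gamma\|_F^2$ gives $k'\le64\dim\mathcal V$. ∎

## Appendix E

**Termination.** If $h\le\delta$, then (F1) gives $\|g(A)\|\le K2^{-L}$. The interval is then accepted, because $4^L\ge M$. After $t$ bisections, $h=2^{1-t}\Omega\sqrt L$. Rejections therefore occur only at depths with $2^t<2^L/24$. There are at most $L$ such depths, and $2\le|\mathcal F|\le2^L$.

The choice of $\Omega$ and (F1) give $\|g_\infty(A)B\|\|Cg_\infty(A)\|\le\eta$. Thus
$$\|g(A)B\|\,\|Cg(A)\|\le\eta\qquad\text{for all }g\in\mathcal F. \tag{8}$$

**1.** Choose $(\mathcal V_*,\mathcal W_*)$ attaining $\nu(\eta/(4K^2))$, and pass to energy coordinates. There the residual product is at most $\eta/(4K)$ at every frequency. A rejected interval satisfies $\|g(A)B\|\|Cg(A)\|>\eta/K$. At its midpoint, therefore,
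$$\|g(A)B\|\ge2\rho^B_{\mathcal V_*}\qquad\text{or}\qquad\|Cg(A)\|\ge2\rho^C_{\mathcal W_*}.$$
Since $\|g(A)\|\le1$ in these coordinates, we also have $\|g(A)B\|\ge\tau:=\eta/(K\|C\|)$. By (F1), $\|B\|/\tau\le M$. As $h\le2\Omega\sqrt L$, the choice of $L$ gives $2^L\ge16(1+h/\delta)M$.

At a fixed depth, the midpoints have spacing $h/\sqrt L$. They split into $\lceil4\sqrt L\rceil\le5\sqrt L$ families with gaps of at least $4h$. By Proposition 3.4, each family contains at most $64L\dim\mathcal V_*$ rejected intervals of the first kind. The same proposition, applied to $(A^\top,C^\top,\mathcal W_*)$, bounds those of the second kind. Summing over families and depths proves statement 1.

**2.** Put $t_g(\omega)=|g(j\omega)|^2$. On an accepted interval, its filter satisfies $t_g\ge(1+1/(4L))^{-L}\ge1/2$. For $|\omega|\ge\Omega$, we have $t_{g_\infty}\ge1/2$. Hence
$$\max_{g\in\mathcal F}t_g(\omega)\ge\tfrac12\qquad\text{for all }\omega. \tag{9}$$
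For a maximizing $g$, put $Y=\big(I-g(A)/g(j\omega)\big)T(\omega)^{-1}B$. This matrix is a linear combination of the computed solves, and $B-T(\omega)Y=g(A)B/g(j\omega)$. The dual residual is treated in the same way. Now (8) and (9) prove statement 2.

**3.** Put $q=\lceil\log_2|\mathcal F|\rceil$, so that $1\le q\le L$. Hölder's inequality and (9) give
$$\frac{\sum_gt_g^q}{\sum_gt_g^{q+1}}\le\Big(\frac{|\mathcal F|}{\sum_gt_g^{q+1}}\Big)^{1/(q+1)}\le4. \tag{10}$$
For $g\in\mathcal F$, define the local model
$$G_g(s)=g(s)^2G(s)-Cg(A)(sI-A)^{-1}g(A)B .$$
For $g=u^L$, the identity $u(s)-u(z)=(s-z)u(s)u(z)/h$ gives
$$G_g(s)=\frac1h\sum_{i=1}^{2L}u(s)^i\,Cu(A)^{2L+1-i}B .$$
Similarly,
$$G_{g_\infty}(s)=-\frac{\Omega}{s-\Omega}\,C(A-\Omega I)^{-1}\big(g_\infty(s)I+g_\infty(A)\big)B.$$
All coefficients are inner products of available vectors. By (8) and (F1), $\|g^2G-G_g\|\le K\eta/\delta$ on the imaginary axis.

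Blend the local models by setting
$$G^\sharp(j\omega)=\frac{\sum_gt_g^{q-1}\,\overline{g(j\omega)}^{\,2}\,G_g(j\omega)}{\sum_gt_g^{q+1}}.$$
By (10), $\|G-G^\sharp\|\le4K\eta/\delta$ on the axis.

Let $\Delta$ be the product of the denominators of the functions $g^{q+1}$. Its degree $D$ is at most $2L^2|\mathcal F|$. Multiplying the numerator and denominator of $G^\sharp$ by $|\Delta(j\omega)|^2$ shows that $G^\sharp$ is rational, with a scalar denominator of degree $2D$. It is bounded on the axis, so its McMillan degree is at most $2\min(m,p)D$. It is real because $\mathcal F$ is closed under $g\mapsto\bar g$.

Apply (F3) to $G^\sharp$. Since $G$ itself is stable, the resulting $\hat G$ satisfies $\|G^\sharp-\hat G\|\le4K\eta/\delta$ on the axis. This proves statement 3.

**4.** The polynomial $|\Delta(j\omega)|^2\sum_gt_g^{q+1}$ in $\omega$ is positive and has degree exactly $2D$. It therefore equals $|\phi(j\omega)|^2$ for a polynomial $\phi$ of degree $D$ whose zeros lie in the open right half-plane. Put
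$$k_g=g^q\Delta/\phi,\qquad f_g=k_g\,g .$$
Both functions have the form of a polynomial of degree at most $D$ divided by $\phi$. On the axis, $\sum|f_g|^2=1$, and $\sum|k_g|^2\le4$ by (10).

The function $1-\sum_gf_g(z)\bar f_g(w)$ vanishes when $w=-z$. Hence there are coefficients $\pi_{ab}$ such that
$$1-\sum_gf_g(z)\bar f_g(w)=-(z+w)\,\frac{\sum_{a,b=0}^{D-1}\pi_{ab}z^aw^b}{\phi(z)\bar\phi(w)}.$$
Fix a column $b_k$ and a row $c_l$, and define
$$\tilde X=\sum_{a,b}\pi_{ab}\,A^a\phi(A)^{-1}b_kc_l\,\bar\phi(A)^{-1}A^b .$$
This matrix has rank at most $D$. Substituting left multiplication by $A$ for $z$, and right multiplication for $w$, gives
$$A\tilde X+\tilde XA+b_kc_l=\sum_gk_g(A)\,\big[g(A)b_kc_l\,\bar g(A)\big]\,\bar k_g(A).$$
The right-hand side is a block row times a block diagonal matrix times a block column. The row and the column have norm at most $2K$, by (F2). The diagonal has norm at most $\eta$, by (8) and the realness of $A$ and $C$. The residual is therefore at most $4K^2\eta$. The real part of $\tilde X$ has rank at most $2D$ and no larger residual. ∎

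## Appendix F

The condition number of $T(\omega)$ is at most $\chi=3K\kappa$. This follows from (F1) when $|\omega|\le2\|A\|$, and from a Neumann series otherwise. Note that $\eta_0=4\chi^2\eta$, and put $M_0=\|B\|\|C\|/\eta\ge2$.

Choose $(\mathcal V_*,\mathcal W_*)$ attaining $\nu(\eta)$. At each greedy frequency,
$$\rho^B_{\mathcal V}>2\chi\rho^B_{\mathcal V_*}\qquad\text{or}\qquad\rho^C_{\mathcal W}>2\chi\rho^C_{\mathcal W_*}.$$
Suppose that the first inequality occurs $k$ times. At each such step, take a unit vector $d$ with $\operatorname{dist}(Bd,T\mathcal V_{\mathbb C})=\rho^B_{\mathcal V}$, and set
$$z=\frac{2\|T\|}{\rho^B_{\mathcal V}}\,T^{-1}Bd .$$
This vector has distance at least $2$ from $\mathcal V_{\mathbb C}$, which contains all the earlier such vectors. Its distance from $(\mathcal V_*)_{\mathbb C}$ is at most $1$. Its norm is at most $M_0$, because $\rho^B_{\mathcal V}>\eta_0/\|C\|$.

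Let $\sigma_i$ be the singular values of the matrix with these $k$ columns, and put $s=\dim\mathcal V_*$. Then
$$\prod_i\sigma_i^2\ge4^k,\qquad\sum_i\sigma_i^2\le kM_0^2,\qquad\sum_{i>s}\sigma_i^2\le k .$$
If $k>s$, the arithmetic-geometric mean inequality gives
$$4^k\le\Big(\frac{kM_0^2}{s}\Big)^s\Big(\frac k{k-s}\Big)^{k-s}\le M_0^{2s}\,2^k,$$
where the first factor is read as $1$ if $s=0$. Thus $k\le2s\log_2M_0$, which also holds when $k\le s$. The dual steps obey the same bound with $\dim\mathcal W_*$. Adding the two bounds completes the proof. ∎
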